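# The Value of Postponing the Assignment of Flexible Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

The seller of a *flexible product* may wait until the booking horizon ends before choosing which alternative a buyer receives. We ask how much expected revenue this option adds, relative to assigning each buyer at the time of purchase. We work in the network choice model of Gallego, Iyengar, Phillips and Dubey [3], where sales are Poisson with time-independent rates that depend on the offer set. When every specific product uses a single resource, as on parallel flights, the option is worth at most a constant times the largest fare. The constant depends on the choice model and the menus, but not on the fares, the capacities or the horizon $T$. One connecting product destroys this bound, provided that every resource is also sold on its own and some flexible product has no alternative that uses a subset of the resources of each of the others. There is then a random utility model for which the worst case over capacities and bounded fares is $\Theta(\sqrt T)$. We also give a five-flight network, with fixed additive fares and independent multinomial logit markets, on which the option is worth $\Theta(\sqrt T)$ when capacity and horizon grow in proportion.

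## 1 Background and introduction

Gallego and Phillips [4] introduced flexible products, and Gallego, Iyengar, Phillips and Dubey [3] extended them to networks and to customer choice. An airline might sell "one of tomorrow's three flights to San Francisco" and name the flight only when bookings close. Part of the appeal is that the airline places these passengers after it has seen the remaining demand.

The linear program (LP) of [3] cannot measure this advantage. It has the same value whether a buyer is assigned at the end of the horizon or at the moment of purchase. We call the difference between the optimal expected revenues in these two regimes the *value of waiting*. Throughout, arrival rates are time-independent, as in Section 3 of [3]. The value of waiting is then $O(\sqrt T)$, and the question is whether it grows at all.

The answer depends on whether the network has connections.

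(a) *Parallel flights.* If each specific product uses one resource, the value of waiting is at most a constant times the largest fare. This holds for every choice model, uniformly in fares, capacities and horizon (Theorem 1).

(b) *One connection.* Suppose every resource is sold on its own, and some flexible product has no alternative that uses a subset of the resources of each of the others. Then (a) has a converse. If any product uses two resources, there is a random utility model for which the worst case over capacities and bounded fares is $\Theta(\sqrt T)$ (Theorem 2).

(c) *Fixed fares.* The order $\sqrt T$ also occurs under the usual proportional scaling, on five flights with additive fares and independent multinomial logit (MNL) markets (Theorem 3).

In (b) and (c), capacity matches expected demand and several LP solutions are tied or nearly tied. These solutions have different variances, and each assignment rules some of them out. A firm that waits can choose its variance after seeing early sales. On parallel flights every sale takes one seat, so there is no such choice to make.

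Earlier work on the timing of assignment is mainly computational. Petrick et al. [10] compare controls that retain different amounts of flexibility. Gönsch, Koch and Steinhardt [5] observe that the LP misses the value of flexibility and propose a correction, and in [8] the same authors decompose the dynamic program of [3]. Zhu and Topaloglu [14] prove multiplicative guarantees for networks with flexible products.

Additive bounds on the value of waiting follow from known results in two cases. With independent demand, Vera and Banerjee [11] decide immediately and come within a constant of the hindsight optimum. Xie, Ma and Xin [13] show that this gap decays exponentially when decisions can be delayed. With customer choice and a nondegenerate LP, Jasin and Kumar [7] come within a constant of the LP itself.

The degenerate case with choice is harder. Vera, Banerjee and Gurvich [12] analyze re-solving against an informed benchmark, but Li, Wang and Zhang [9] show that this benchmark and the LP can both exceed the optimum by order $\sqrt T$. The paper [9] is the closest to ours. It proves constant regret against the optimal policy for a single MNL market without flexible products. It also shows that tied LP solutions can differ in revenue by order $\sqrt T$ through their variances, and our five-flight network contains its tie between a one-unit and a two-unit product. None of these results compares early with late assignment under choice and degeneracy, and we know of no earlier result that does.

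Section 2 formulates the model. Section 3 proves (a), and shows that both optimal revenues are within a constant of the expected LP value under gamma-distributed capacities. Section 4 proves (b) and (c). Section 5 discusses the assumptions.

## 2 Network choice model with early and late assignment

There are $m$ resources with capacities $c\in\mathbb Z^m_+$, sold over $[0,T]$. Specific product $j\in N$ consumes a nonzero column $A_j\in\{0,1\}^m$ of the matrix $A$. Flexible product $j\in F$ has a nonempty menu $F_j\subseteq N$. We put $J=N\cup F$, and $F_j=\{j\}$ for $j\in N$. Product $j$ has fare $p_j\ge0$, and $\bar p=\max_jp_j$.

While the set $S\subseteq J$ is offered, product $j$ sells at Poisson rate $\lambda_j(S)\ge 0$, with $\lambda_j(S)=0$ for $j\notin S$. A *choice model* is any such family of rates. Rates and fares are separate primitives. Let $\bar\lambda=\max_S\sum_j\lambda_j(S)$. The firm must honor every sale, so it may offer $S$ only if it can accommodate one more sale of any product with a positive rate.

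Let $V(c,T)$ be the optimal expected revenue when buyers are assigned at time $T$. Let $V^0(c,T)$ be the optimum when each buyer is assigned irrevocably at purchase. Define
$$\Delta(c,T)=V(c,T)-V^0(c,T),\qquad \Delta^*(T)=\sup\{\Delta(c,T): c\in\mathbb Z_+^m,\ p\in[0,1]^J\}.$$
All norms and distances are $\ell_1$. The letter $C$ denotes constants that may change from line to line.

### 2.1 Deterministic control problem

An *action* $a=(S,\pi)$ consists of an offer set and an assignment $\pi(j)\in F_j$ for each product. It earns revenue at rate $\rho(a)=p'\lambda(S)$ and consumes resources at rate $\mu(a)=\sum_j\lambda_j(S)A_{\pi(j)}$. For $g\in\mathbb R^m_+$ let
$$V^D(g,T)=\max\Big\{\sum_a\rho(a)t_a:\ \sum_a\mu(a)t_a\le g,\ \sum_at_a=T,\ t\ge0\Big\}.\tag{1}$$
This has the same value as LP (15) of [3]. Indeed, a fractional assignment is reproduced by choosing each $\pi(j)$ at random in the corresponding proportions.

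**Proposition 1** *There is a constant $C$, independent of $c$, $T$ and $p$, such that $V^D-C\bar p\sqrt T\le V^0\le V\le V^D$.*

*Proof.* The second inequality is immediate, and the third is Proposition 4 of [3]. For the first, use the actions of an optimal solution in sequence, each for time $t_a$. Offer nothing whenever the current action has $\mu_i(a)>0$ for a sold-out resource $i$.

Let $X_i$ be the consumption of resource $i$ and $\Lambda_i$ its integrated consumption rate. If $i$ sells out, the planned consumption of $i$ that was skipped is at most $c_i-\Lambda_i=X_i-\Lambda_i$. The idle time is therefore at most $\sum_i|X_i-\Lambda_i|/\mu_{\min}$, where $\mu_{\min}$ is the smallest positive $\mu_i(a)$. Finally, $\mathbf E|X_i-\Lambda_i|\le\sqrt{\bar\lambda T}$. ∎

We use two standard facts. In each, $\kappa$ depends only on the constraint matrix.

* *Error bound* [6]. If $\{x:Bx\le b\}$ is nonempty, every $x$ is within $\kappa\|(Bx-b)^+\|$ of it.
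* *Sensitivity* [1]. If an LP has optimal solutions for right-hand sides $b$ and $b'$, each optimal solution for $b$ is within $\kappa\|b-b'\|$ of one for $b'$.

## 3 Parallel flights

In this section every $A_j$ is a unit vector. Several fare classes may share a flight, and the menus and the choice model are arbitrary.

Let $\Gamma(c)$ have independent coordinates, the $i$-th being a sum of $c_i$ independent unit exponentials. Define
$$V^\Gamma(c,T)=\mathbf E\,V^D(\Gamma(c),T).$$
The $i$-th coordinate represents the integrated sales rate needed to fill flight $i$.

### 3.1 A policy that assigns at booking

The policy in Figure 1 uses the largest-duration rule of [11, 12].

> 1. At time $0$, at every integer time and after every sale, compute a basic optimal solution of (1) for the remaining capacity and time.
> 2. Choose an action $a=(S,\pi)$ with the largest $t_a$.
> 3. Until the next such epoch, offer $S$ and assign any buyer of $j$ to $\pi(j)$ at once.
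>
> Figure 1: Re-solving with immediate assignment

The policy is feasible because an action with $t_a>0$ uses no sold-out flight. Let $R(c,T)$ be its expected revenue.

**Lemma 1** *$V^\Gamma-C\bar p\le R\le V^0\le V^\Gamma$, where $C$ is independent of $c$, $T$ and $p$.*

*Proof.* For remaining capacity $s$, remaining time $t$ and a feasible action $a$, put
$$G(s,t,a)=\rho(a)-\partial_tV^\Gamma(s,t)-\sum_{i:s_i>0}\mu_i(a)\big[V^\Gamma(s,t)-V^\Gamma(s-e_i,t)\big].$$
The function $V^\Gamma(s,\cdot)$ is Lipschitz and vanishes at $0$. By Dynkin's formula, a policy that assigns at booking earns $V^\Gamma(c,T)+\mathbf E\int_0^TG(s_t,t,a_t)\,dt$.

Regard $V^D$ as a function of $t$ and of the coordinates with $s_i>0$, the others being zero. It is piecewise linear, and its gradient $(u,\beta)$ is bounded by $C\bar p$. For a unit exponential $Y$ and a Lipschitz function $\phi$, integration by parts gives $\mathbf E\phi(x+Y)-\phi(x)=\mathbf E\phi'(x+Y)$. Hence, for almost every $t$,
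$$G(s,t,a)=\mathbf E\big[\rho(a)-\beta-u'\mu(a)\big],$$
with the gradient evaluated at $(\Gamma(s),t)$.

The bracket is nonpositive, because any solution can be extended by running $a$ a little longer. This proves $V^0\le V^\Gamma$. The bracket is zero if some optimal solution at $(\Gamma(s),t)$ has $t_a>0$, because that solution can also be shortened.

Now let $a$ be the action of Figure 1. It has $t_a\ge t/(m+1)$ in an optimal solution at $(s,t')$, for some $t'\in[t,t+1]$. Capping all capacities at $k=\lceil\bar\lambda(t+1)\rceil$ changes neither LP. By sensitivity, the bracket therefore vanishes unless
$$\kappa\big(1+\|\Gamma(s)\wedge k-s\wedge k\|\big)\ge t/(m+1).$$
Each coordinate of $\Gamma(s)\wedge k-s\wedge k$ has fourth moment at most $9k^2$. So this event has probability at most $C(1+t)^{-2}$, and $G\ge-C\bar p(1+t)^{-2}$. Integrating over $t$ completes the proof. ∎

### 3.2 A sampling game

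The argument above does not bound $V$, because a late assignment may depend on the randomness in earlier sales. We handle this through an auxiliary game.

Let $J$ be a set of $n$ labels, and give each flight $i$ a nonempty set $J_i\subseteq J$. For $g\in\mathbb R^m_+$ define
$$Z(g)=\Big\{z\ge0:\ z_{ij}=0\text{ for }j\notin J_i,\ \sum_jz_{ij}=g_i\Big\},\qquad x_j(z)=\sum_iz_{ij},\qquad Q(g)=x(Z(g)).$$
Given a finite set $\mathcal W\subset[0,1]^J$, say that $\Phi$ has *type* $\mathcal W$ if $\Phi(\ell)=\min_{w\in\mathcal W}(b_w+w'\ell)$ for some real numbers $b_w$. Such a function is concave and 1-Lipschitz, and its translates have the same type. Put
$$H(\Phi,g)=\max_{z\in Z(g)}\Phi(x(z)).$$
This is 1-Lipschitz in $g$. We call the maximizers *optimal for $g$*.

The game $(\Phi,c)$ has $r=\|c\|$ rounds. In round $l$ the player names a label $j_l$ and then observes a fresh unit exponential $Y_l$. With $X=\sum_le_{j_l}$ and $L=\sum_lY_le_{j_l}$, the payoff is
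$$\Pi=\Phi(L)-2\operatorname{dist}(X,Q(c)).$$
Let $U(\Phi,c)$ be the largest expected payoff. It is attained by backward induction.

**Lemma 2** *$U(\Phi,c)\le\mathbf E\,H(\Phi,\Gamma(c))+C$, where $C$ depends only on $m$, $n$ and $\mathcal W$.*

*Proof.* We use induction on $n$. Let $d_r$ be the supremum of $U(\Phi,c)-\mathbf EH(\Phi,\Gamma(c))$ over all $\Phi$ of type $\mathcal W$ and all $c$ with $\|c\|=r$. Then $d_0=0$. It suffices to show that
$$d_r\le\max\{C_1,\ d_{r-1}+C_2r^{-2}\}.\tag{2}$$
Write $H(g)=H(\Phi,g)$. The error bound gives a $\kappa$, independent of the $b_w$, such that every $z\in Z(c)$ lies within
$$\kappa\big(\|g-c\|+(H(g)-\Phi(x(z)))^+\big)\tag{3}$$
of a point optimal for $g$.

Choose a flight $i$ with $c_i\ge r/m$, and put $\theta=r/(mn)$. Choose a label $j$ such that some point optimal for $c$ has $z_{ij}\ge\theta$. There are two cases.

*Case 1: some point optimal for $c$ has $z_{ij}<\theta$.* That point has $z_{ij'}\ge\theta$ for some $j'\ne j$. In particular, this case cannot occur when $n=1$. Averaging the two points gives an optimal point with $z_{ij},z_{ij'}\ge\theta/2$.

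Merge $j$ and $j'$ into one label. Write $\tilde\ell$ for the vector obtained from $\ell$ by adding these two coordinates, and put $\tilde\Phi(y)=\sup\{\Phi(\ell):\tilde\ell=y\}$. The merged problem has
$$\tilde H(g)=\sup\{\Phi(x(z)+\sigma(e_j-e_{j'})):z\in Z(g),\ \sigma\in\mathbb R\}.$$

We claim that $\tilde H(g)=H(g)$ whenever $\|g-c\|<\theta/(4\kappa)$. By (3), some $z^*$ optimal for $g$ has $z^*_{ij},z^*_{ij'}>0$. Suppose a pair $(z,\sigma)$ had value above $H(g)$. By concavity, so would every other point on the segment from $(z^*,0)$ to $(z,\sigma)$. Near $(z^*,0)$ the shift $\sigma$ can be absorbed in row $i$. This gives a point of $Z(g)$ with value above $H(g)$, which is a contradiction.

Thus $\tilde\Phi$ is finite somewhere. Fourier–Motzkin elimination of $\sigma$ shows that it has a type $\tilde{\mathcal W}$ depending only on $\mathcal W$, $j$ and $j'$. Its slopes come from the elements of $\mathcal W$ with $w_j=w_{j'}$, and from one convex combination of each pair for which $w_j-w_{j'}$ has opposite signs.

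Any strategy can be played in the merged game, and its payoff does not decrease. The induction hypothesis gives $U(\Phi,c)\le\mathbf E\tilde H(\Gamma(c))+C$. Both $H$ and $\tilde H$ are 1-Lipschitz, so the claim gives
$$\mathbf E(\tilde H-H)(\Gamma(c))\le\frac{8\kappa}{\theta}\,\mathbf E\|\Gamma(c)-c\|^2\le8\kappa m^2n.$$
This is the first alternative in (2).

*Case 2: every point optimal for $c$ has $z_{ij}\ge\theta$.* Fix an optimal strategy and write $U=U(\Phi,c)$. Let $x=x(z)$ be a point of $Q(c)$ nearest to $X$, with $z\in Z(c)$ chosen as a function of $X$. Define
$$I=\big(H(c)-\Phi(x)\big)+\|X-x\|.$$
Since $\Phi$ is 1-Lipschitz,
$$0\le I\le(H(c)-U)^++|U-\Pi|+\|L-X\|.$$
We bound the three terms.

* Naming labels according to a rounded maximizer of $\Phi$ on $Q(c)$ shows that $H(c)-U\le C\sqrt r$.
* The optimal continuation value is 1-Lipschitz in the accumulated vector $L$. Hence $\Pi-U$ is a sum of $r$ martingale differences, the $l$-th bounded in absolute value by $Y_l+1$.
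* Each coordinate of $L-X$ is also such a sum.

Burkholder's inequality now gives $\mathbf EI^4\le Cr^2$. By (3) with $g=c$, we have $z_{ij}\ge\theta-\kappa I$. Also $X_j\ge z_{ij}-I$. Therefore the event $B=\{z_{ij}<1\text{ or }X_j<1\}$ has probability at most $Cr^{-2}$.

Modify the strategy as follows: if it would finish without naming $j$, name $j$ in the last round. Let $\hat X,\hat L$ be the resulting vectors, and put
$$\hat\Pi=\Phi(\hat L)-2\operatorname{dist}(\hat X-e_j,\ Q(c-e_i)).$$
Off $B$, the vectors are unchanged and $x-e_j\in Q(c-e_i)$, so $\hat\Pi\ge\Pi$. On $B$, we have $\|\hat L-L\|\le2Y_r$ and $\|\hat X-X\|\le2$. Moreover, each point of $Q(c)$ is within $2$ of $e_j+Q(c-e_i)$. Thus $\hat\Pi\ge\Pi-2Y_r-8$. The event $B$ is independent of $Y_r$, so
$$\mathbf E\hat\Pi\ge U-10\,\mathbf P(B).$$

The modified strategy always names $j$. Draw one exponential $Y$ in advance and give it to the strategy the first time it names $j$, using fresh draws in the other rounds. The strategy still sees independent exponentials. Given $Y$, its other $r-1$ moves form a strategy for the game $(\Phi_Y,c-e_i)$, where $\Phi_Y=\Phi(\cdot+Ye_j)$. Its payoff in that game is $\hat\Pi$. Hence
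$$U\le\mathbf E\,H(\Phi_Y,\Gamma(c-e_i))+d_{r-1}+Cr^{-2}.$$
Finally, $H(\Phi_Y,g)\le H(\Phi,g+Ye_i)$, and $\Gamma(c-e_i)+Ye_i$ has the law of $\Gamma(c)$. This is the second alternative in (2). ∎

### 3.3 Bounded value of waiting

**Theorem 1** *Suppose every specific product uses one resource. For every choice model there is a constant $C$, depending only on the rates, the menus and $A$, such that for all $c$, $T$ and $p\ge0$,*
$$V^\Gamma-C\bar p\ \le\ R\ \le\ V^0\ \le\ V\ \le\ V^\Gamma+C\bar p .$$
*In particular, $\Delta^*(T)\le2C$ for all $T$.*

*Proof.* By Lemma 1, only the last inequality remains. We first prove it for fixed $p$, with a constant $C_p$.

Let $J_i$ be the set of products that can be served by flight $i$, and discard flights with $J_i=\emptyset$. For $\ell\ge0$ define
$$\Phi(\ell)=\max\Big\{\sum_Sp'\lambda(S)t(S):\ \sum_S\lambda(S)t(S)\le\ell,\ \sum_St(S)=T,\ t\ge0\Big\}.$$
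By duality, $\Phi(\ell)=\min(\beta T+w'\ell)$ over the vertices $(w,\beta)$ of a polyhedron that is independent of $T$ and has $w\ge 0$. Use this formula to extend $\Phi$ to $\mathbb R^J$. After a change of monetary unit, $\Phi$ has a type independent of $T$. A sales vector can be assigned fractionally within capacity $g$ exactly when it is dominated by a point of $Q(g)$. Hence $H(\Phi,g)=V^D(g,T)$.

Take any policy, and let $\Lambda_j(t)$ be the integrated sales rate of product $j$. Generate sales by the usual random time change [2, Chapter 6]: product $j$ sells whenever $\Lambda_j$ reaches the next partial sum of its own sequence of unit exponentials.

A player of the game $(\Phi,c)$ can simulate this policy. She privately draws the first exponential of each sequence, and we call this vector $Y^0$. Whenever product $j$ sells, she names $j$ and uses the draw as the next exponential in its sequence. At time $T$ she assigns the buyers to flights, and for each empty seat on flight $i$ she names a label in $J_i$.

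Then $X\in Q(c)$ and $\Lambda(T)\le Y^0+L$. Since $\Phi$ is nondecreasing, the policy earns
$$\mathbf E\,p'\Lambda(T)\le\mathbf E\,\Phi(\Lambda(T))\le\mathbf E\,\Phi(L)+n\le U(\Phi,c)+n.$$
Lemma 2 gives $V\le V^\Gamma+C_p$.

It remains to make the constant uniform in $p$. The reduced costs of the bases of (1) are finitely many linear functions of $p$. Their zero sets divide the nonnegative orthant into finitely many closed polyhedral cones, which do not depend on $(g,T)$. A basis that is primal and dual feasible at an interior point of a cone remains so throughout that cone. Thus $V^D(g,T)$, and hence $V^\Gamma(c,T)$, is linear in $p$ on each cone.

On the other hand, $V$ is sublinear in $p$, being a supremum of linear functions. Write $p=\sum_l\alpha_lp^l$ with $\alpha_l\ge0$, where the $p^l$ are the unit-norm generators of a cone containing $p$. Then
$$V_p-V_p^\Gamma\le\sum_l\alpha_l\big(V_{p^l}-V^\Gamma_{p^l}\big)\le\|p\|\max_lC_{p^l}.$$
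There are finitely many generators in all, so the result follows. ∎

## 4 Networks with connecting products

### 4.1 Ties with unequal variances

Both lower bounds come from one construction. Fix $u\in\mathbb R^m$ with $u>0$, and give each specific product the *base fare* $p_j=u'A_j$.

One flexible product $f$ has base fare $p_f=\min_{j\in F_f}p_j$ and sells at rate $\epsilon$ whenever it is offered. Other flexible products have no demand. The rates of the specific products depend only on $S\cap N$. Let $P\subset\mathbb R^N$ be the convex hull of these rate vectors. Let $P^*$ be the face of $P$ that maximizes base revenue, and let $\mathcal L$ be the subspace parallel to $P^*$. We assume the following.

* **(T1)** The cheapest alternatives in $F_f$ have exactly two distinct columns, $A^+$ and $A^-$.
* **(T2)** $A$ maps $\mathcal L$ bijectively onto $u^\perp$.
* **(T3)** The vector $\xi\in\mathcal L$ with $A\xi=A^--A^+$ satisfies $\nu:=\sum_{j\in N}p_j^2\xi_j>0$.

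Thus moving one flexible buyer from $A^-$ to $A^+$ can be offset by changing specific sales by $\xi$. This leaves the mean of base revenue unchanged and raises its variance by $\nu$.

Fix $\lambda^0$ in the relative interior of $P^*$, a product $j_0$ with $\xi_{j_0}\ne0$, and $K>0$ with $\lambda^0+(2/K)\xi\in P^*$. Take $0<\epsilon\le\min\{1,1/(2K)\}$, and put
$$\bar c=A\lambda^0+\epsilon A^-,\qquad\bar c_0=2\lambda^0_{j_0}+\epsilon\xi_{j_0},\qquad\rho^*=u'\bar c,\qquad\sigma^2=\sum_{j\in N}p_j^2\lambda_j^0+\epsilon p_f^2.$$
The number $\rho^*$ is the largest possible rate of base revenue. We have $\bar c>0$ and $\bar c_0>0$, because $\lambda^0$ can be moved in any direction of $\mathcal L$ and remain nonnegative. We study two problems.

* **Problem I.** The capacity is $\lfloor T\bar c\rfloor$. The fare of $j_0$ is its base fare plus $1/(\xi_{j_0}\sqrt T)$. All other fares are base fares.
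* **Problem II** (defined when $j_0\notin F_f$). There are two copies of the network with independent demands, each with capacity $\lfloor T\bar c\rfloor$. In both copies, product $j_0$ also uses one shared resource of capacity $\lfloor T\bar c_0\rfloor$, and its fare is its base fare plus $1$. All other fares are base fares.

Superscripts $1$ and $2$ refer to the copies, and Problem I consists of copy 1 alone. The symbols $p_j$ continue to denote base fares. In this section, terms $O(\cdot)$ and $o(\cdot)$ may depend on $\epsilon$, but the constants $\alpha,b,b_0,C$ do not.

For a given copy, let $M_t$ be its base revenue up to time $t$ minus the integrated rate of base revenue. This martingale has predictable variation $\langle M\rangle_t=\int_0^t\sum_jp_j^2\lambda_j(S_\tau)\,d\tau$. Let $D$ be $\rho^*T$ minus the total base revenue of the copy. The capacity constraints give $D\ge0$, and the definition of $\rho^*$ gives $D\ge-M_T$. Since $\mathbf EM_T=0$,
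$$\mathbf ED\ge\tfrac12\mathbf E|M_T|.\tag{4}$$

Let $\varphi_v$ be the normal density with mean zero and variance $v$. Put $\psi(x,v)=\int|x+y|\varphi_v(y)\,dy$ and $\psi(x,0)=|x|$. Then
$$\psi_v=\tfrac12\psi_{xx}=\varphi_v(x),\qquad|\psi_{xxx}|\le1/v,\qquad|\psi(x,v)-\psi(x,v')|\le\sqrt{|v-v'|}.$$
The next lemma is a form of Lindeberg's replacement argument.

**Lemma 3** *Let $t_0\le T$, and let $w$ be bounded and known at time $t_0$. Let $\tau\in[t_0,T]$ be a stopping time with $\langle M\rangle_\tau\le w$. Then*
$$\mathbf E\psi(M_\tau,w-\langle M\rangle_\tau)=\mathbf E\psi(M_{t_0},w-\langle M\rangle_{t_0})+O(T^{1/3}).$$

*Proof.* Consider $\psi(M_t,T^{2/3}+w-\langle M\rangle_t)$ on $[t_0,\tau]$. Its drift is
$$\sum_j\lambda_j(S_t)\big[\psi(M_t+p_j,\cdot)-\psi-p_j\psi_x-\tfrac12p_j^2\psi_{xx}\big]=O(T^{-2/3}).$$
The integrated drift is $O(T^{1/3})$. Removing the term $T^{2/3}$ from the second argument changes $\psi$ by at most $T^{1/3}$. ∎

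We compare both assignment regimes with the benchmark
$$R^*=\begin{cases}\rho^*T-\tfrac12\psi(0,\sigma^2T)+(\lambda^0_{j_0}/\xi_{j_0}+\epsilon)\sqrt T&\text{in Problem I},\\[2pt]2\rho^*T-\psi(0,\sigma^2T)+\bar c_0T&\text{in Problem II}.\end{cases}$$

### 4.2 Upper bound for early assignment

Choose $\alpha\in(0,1/2)$, independent of $\epsilon$, so that $\langle M\rangle_{2\alpha T}\le\sigma^2T/2$ under every policy. Call a policy *early* if it assigns all buyers who arrive in $[0,\alpha T]$ by time $t_0=2\alpha T$. Policies that assign at booking are early.

**Lemma 4** *There is $b>0$ such that, in both problems, every early policy earns at most $R^*-b\epsilon\sqrt T+O(T^{1/3})$.*

*Proof.* We may assume that the policy earns at least $V^0$. Write $X\approx X'$ if $\mathbf E\|X-X'\|=O(\sqrt T)$.

Consider the fluid plan that sells $T(\lambda^0+\epsilon\xi/2)$ in each copy and splits $\epsilon T$ flexible buyers equally between $A^+$ and $A^-$. It fills every resource, up to rounding. Proposition 1 therefore implies that $D\approx0$ in each copy. In Problem II it also implies that the unused shared capacity is $\approx0$.

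*Step 1: assignments determine the variance.* Fix a copy. Let $x$ be its vector of specific sales. Let $z^\pm$ count the flexible buyers assigned to $A^\pm$, and let $y^\pm$ count those among them who arrived by time $\alpha T$.

Any set whose base revenue rate is below $\rho^*$ falls short by a fixed amount. The total time spent on such sets is therefore $\approx0$. All other sets contain $f$ and have specific rates in $P^*$. Also, sales are $\approx$ their integrated rates.

Next, $D$ is at least the $u$-value of the unused capacity, plus $p_j-p_f$ for each flexible buyer assigned to a product $j$. So unused capacity and assignments to dearer alternatives are both $\approx0$. It follows that
$$y^++y^-\approx\alpha\epsilon T,\qquad z^++z^-\approx\epsilon T,\qquad Ax+z^+A^++z^-A^-\approx T\bar c.\tag{5}$$
Hence $A(x-T\lambda^0-z^+\xi)\approx0$. The vector in parentheses is $\approx$ a vector of $\mathcal L$, on which $A$ is injective. Therefore
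$$x\approx T\lambda^0+z^+\xi,\qquad\langle M\rangle_T\approx\sigma^2T+\nu z^+.\tag{6}$$

*Step 2: variance committed early is costly.* Let $\zeta\in[0,\epsilon T]$ be known at time $t_0$, with $(\zeta-z^+)^+\approx0$. Put $w=\sigma^2T+\nu\zeta$ and $v=\sigma^2T-\langle M\rangle_{t_0}$. Let $\tau$ be the first time that $\langle M\rangle$ reaches $w$, or $T$ if it never does.

By (6), $\mathbf E\sqrt{w-\langle M\rangle_\tau}=O(T^{1/4})$. Lemma 3 gives
$$\mathbf E|M_T|\ge\mathbf E|M_\tau|\ge\mathbf E\psi(M_{t_0},v+\nu\zeta)-O(T^{1/3}).$$
Applied on $[0,t_0]$, it also gives $\mathbf E\psi(M_{t_0},v)=\psi(0,\sigma^2T)+O(T^{1/3})$.

The event $\mathcal E=\{|M_{t_0}|\le2\sigma\sqrt T\}$ has probability at least $7/8$, by Chebyshev's inequality. Since $v\in[\sigma^2T/2,\sigma^2T]$, on $\mathcal E$ the density $\varphi_{v'}(M_{t_0})$ is at least a positive constant times $T^{-1/2}$ for all $v'\in[v,v+\nu T]$. Together with (4), this yields $b_0>0$ such that
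$$\mathbf ED\ge\tfrac12\psi(0,\sigma^2T)+\frac{b_0}{\sqrt T}\mathbf E[\zeta\mathbf 1_{\mathcal E}]-O(T^{1/3}).\tag{7}$$

*Step 3: Problem I.* By (6), the expected revenue is
$$\rho^*T-\mathbf ED+\sqrt T\lambda^0_{j_0}/\xi_{j_0}+\mathbf Ez^+/\sqrt T+O(1).$$
By (5), $\mathbf Ez^+\le\epsilon T-\mathbf Ey^-+O(\sqrt T)$. Apply (7) with $\zeta=\min\{y^+,\epsilon T\}\approx y^+$. The revenue is then at most
$$R^*-\mathbf E\big[b_0y^+\mathbf 1_{\mathcal E}+y^-\big]/\sqrt T+O(T^{1/3}).$$
By (5), the subtracted term is at least $\frac78\min\{b_0,1\}\alpha\epsilon\sqrt T-O(1)$.

*Step 4: Problem II.* The shared resource is full up to $\approx0$, so (6) gives $z^{1,+}+z^{2,+}\approx\epsilon T$. Thus $z^{2,+}\approx z^{1,-}\ge y^{1,-}$.

Apply (7) to copy 1 with $\zeta=\min\{y^{1,+},\epsilon T\}$, and to copy 2 with $\zeta=\min\{y^{1,-},\epsilon T\}$. These two quantities sum to $\approx\alpha\epsilon T$, and $\mathbf P(\mathcal E^1\cap\mathcal E^2)\ge3/4$. The revenue is at most $2\rho^*T+\bar c_0T-\mathbf E(D^1+D^2)$. This is at most $R^*-\frac34b_0\alpha\epsilon\sqrt T+O(T^{1/3})$. ∎

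### 4.3 Lower bound for late assignment

**Lemma 5** *In both problems, $V\ge R^*-C\epsilon^{4/3}\sqrt T-o(\sqrt T)$.*

*Proof.* Let $t_1=(1-K\epsilon)T$, $h=T^{2/3}$ and $t_2=T-h$. We construct a policy with three phases. Product $f$ is offered throughout the first two.

*Phase 1.* On $[0,t_1]$, each copy follows a fixed schedule of offer sets whose specific rates average $\lambda^0$. At time $t_1$ define
$$\mathcal H=\{|M^1_{t_1}|>\epsilon^{1/3}\sqrt T\},\qquad\zeta^1=\epsilon t_2\mathbf 1_{\mathcal H},\qquad\zeta^2=\epsilon t_2-\zeta^1.$$
Copy 1 will take the larger variance only if its revenue is already far from its mean.

*Phase 2.* On $[t_1,t_2]$, each copy follows a schedule with average rates $\lambda^0+\zeta\xi/(t_2-t_1)$. For large $T$ this vector lies in $P^*$, by the choice of $K$. At time $t_2$ the copy assigns all its flexible buyers to $A^+$ if $\zeta>0$, and to $A^-$ otherwise.

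Suppose these schedules are run without regard to capacity. If sales equaled their integrated rates, each copy would consume $t_2\bar c$, and the shared resource would lose $t_2\bar c_0$. By Poisson tail bounds, outside an event of probability $o(T^{-2})$, all sales counts at $t_2$ are within $T^{3/5}$ of their integrated rates. The remaining capacities are then $h\bar c+O(T^{3/5})$ and $h\bar c_0+O(T^{3/5})$. These exceed one for large $T$, so the schedules were feasible throughout.

On the exceptional event, the policy stops selling as soon as a scheduled set cannot be offered, and it skips Phase 3. This costs $o(1)$. Below, $M$ refers to the uninterrupted schedules.

*Phase 3.* Let $c'$ be the remaining capacity of a copy, and put $t'=u'c'/\rho^*$. Then $t'=h+O(T^{3/5})$ and $\rho^*t'\le\rho^*h-M_{t_2}$. By (T2), $c'-t'\bar c=A\omega$ for some $\omega\in\mathcal L$ with $\|\omega\|=O(T^{3/5})$.

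Put $t''=\min\{t',h\}$. Consider the fluid plan of duration $t''$ that sells $t''\lambda^0+\omega+z\xi$ specific products and $\epsilon t''$ flexible ones. It assigns $z$ of the latter to $A^+$ and the rest to $A^-$. In Problem I take $z=\epsilon h/2$. In Problem II take a common value $z=\epsilon h/2+O(T^{3/5})$ that exactly fills the shared resource.

For large $T$ the plan is feasible, since $\lambda^0+\epsilon\xi/2$ is in the relative interior of $P^*$. It leaves $(t'-t'')\bar c$ unused, which has $u$-value at most $(-M_{t_2})^+$. By Proposition 1, the firm can earn the value of this plan up to $O(\sqrt h)=O(T^{1/3})$.

Since $\mathbf E(-M_{t_2})^+=\frac12\mathbf E|M_{t_2}|$, we obtain
$$V\ge R^*-\tfrac12\sum_{\text{copies}}\big(\mathbf E|M_{t_2}|-\psi(0,\sigma^2T)\big)-\epsilon\sqrt T\,\mathbf P(\mathcal H^c)-O(T^{1/3}).\tag{8}$$
The term involving $\mathbf P(\mathcal H^c)$ is needed only in Problem I.

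We have $\langle M\rangle_{t_1}=\sigma^2t_1$ and $\langle M\rangle_{t_2}=\sigma^2t_2+\nu\zeta$. Lemma 3 gives
$$\mathbf E|M_{t_2}|=\mathbf E\psi\big(M_{t_1},\sigma^2(t_2-t_1)+\nu\zeta\big)+O(T^{1/3}).$$
The variables $M^1_{t_1}/\sqrt T$ and $M^2_{t_1}/\sqrt T$ have bounded second moments. They converge in law to independent centered normals $W^1,W^2$ of variance $\sigma^2(1-K\epsilon)$, whose densities are bounded by $C$.

Put $v_0=\sigma^2K\epsilon$, so that $\mathbf E\psi(W^l,v_0)=\psi(0,\sigma^2)$. After division by $\sqrt T$, the two summands in (8) converge to
$$\int_{v_0}^{v_0+\nu\epsilon}\mathbf E\big[\varphi_v(W^1);\,|W^1|>\epsilon^{1/3}\big]dv\qquad\text{and}\qquad\mathbf P(|W^1|\le\epsilon^{1/3})\int_{v_0}^{v_0+\nu\epsilon}\mathbf E\varphi_v(W^2)\,dv.$$
The first integrand is at most $C\int_{|x|>\epsilon^{1/3}}\varphi_v(x)\,dx\le Cv\epsilon^{-2/3}\le C\epsilon^{1/3}$. The second integrand is at most $C$. Finally, $\lim\mathbf P(\mathcal H^c)=\mathbf P(|W^1|\le\epsilon^{1/3})\le C\epsilon^{1/3}$. Each loss in (8) is therefore at most $C\epsilon^{4/3}\sqrt T+o(\sqrt T)$. ∎

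**Corollary 1** *Assume (T1)–(T3), and fix a sufficiently small $\epsilon>0$. In both problems, for all large $T$, every early policy earns at most $V-\frac12b\epsilon\sqrt T$. In particular, $\Delta=\Theta(\sqrt T)$.*

*Proof.* Choose $\epsilon$ with $C\epsilon^{1/3}<b/2$ and combine Lemmas 4 and 5. The upper bound on $\Delta$ is Proposition 1. ∎

Thus, in these problems, even delaying every assignment by $\alpha T$ leaves a loss of order $\sqrt T$. This contrasts with the exponential decay proved in [13] for exogenous requests.

### 4.4 One connection is enough

Call a flexible product $f$ *essential* if no $j\in F_f$ satisfies $A_j\le A_{j'}$ for all $j'\in F_f$. An inessential product can always be assigned at once without loss.

**Theorem 2** *Suppose every resource is sold on its own as a specific product, and some flexible product is essential. Then exactly one of the following holds.*

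*(i) Every specific product uses one resource, and $\Delta^*(T)$ is bounded for every choice model.*

*(ii) Some specific product uses two or more resources, and $\Delta^*(T)=\Theta(\sqrt T)$ for some fixed choice model in which customers follow preference lists.*

*Proof.* Part (i) is Theorem 1. For (ii), we arrange (T1)–(T3) and apply Corollary 1 to Problem I. Its fares are positive and bounded for large $T$, so they can be rescaled into $[0,1]$. Proposition 1 gives the matching upper bound.

Let $f$ be essential. The function $u\mapsto\min_{j\in F_f}u'A_j$ is not linear on the open orthant, so two of its regions of linearity share an $(m-1)$-dimensional boundary. At a generic point $u$ of that boundary, the minimizing columns are collinear. A line contains at most two points of $\{0,1\}^m$, so (T1) holds. Put $d=A^--A^+$.

Let $1,\dots,m$ denote products that use the corresponding single resources. Let $q$ be a product that uses a set $I_q$ of at least two resources. All other specific products receive no demand.

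Split these $m+1$ products into two markets $G_1\ni q$ and $G_2$, and order each market by increasing base fare. In each market, the first open product $j$ sells at rate $1/p_j$, and the others do not sell. This model comes from preference lists. Each customer's list is an initial segment of the order in her market, and customers whose list reaches $j$ arrive at rate $1/p_j$.

Each market earns base revenue at rate one whenever any of its products is open. Hence $\mathcal L$ consists of the vectors on these $m+1$ products with $\sum_{j\in G_l}p_j\xi_j=0$ for $l=1,2$. It has dimension $m-1$, and $A\mathcal L\subseteq u^\perp$.

On these products the kernel of $A$ is spanned by $\eta=e_q-\sum_{i\in I_q}e_i$. If $G_2$ meets $I_q$, then $\eta\notin\mathcal L$ and (T2) holds. This is true for each of the following choices.

* Take $G_1=\{q\}$. Then $\xi=d$, viewed as a vector on the products $1,\dots,m$.
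* Take $G_1=\{q,i_0\}$, where $d_{i_0}\ne0$. Then $d\notin\mathcal L$, so $\xi=d+\theta\eta$ with $\theta\ne0$.

The two resulting values of $\nu$ differ by
$$\theta\sum_jp_j^2\eta_j=\theta\Big[\Big(\sum_{i\in I_q}u_i\Big)^2-\sum_{i\in I_q}u_i^2\Big]\ne0.$$
So one choice has $\nu\ne0$. Exchanging $A^+$ and $A^-$ if necessary gives (T3). ∎

### 4.5 A network with fixed fares

In Theorem 2 the worst-case fares depend on $T$. The following network has fixed fares.

There are five flights, numbered $0,\dots,4$. Every product costs one dollar per flight flown. Demand comes from four independent markets, each of which is an MNL market.

* In the first market, customers arrive at rate one. They choose among flight 1 alone, the itinerary $(1,2,0)$ and no purchase, with weights $2$, $1$ and $1$.
* The second market is identical, with flights 3 and 4 in place of 1 and 2.
* The other two markets have one product each: the flexible products "flight 1 or 2" and "flight 3 or 4". Each sells at rate $\epsilon$ when offered.

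Flights 2 and 4 are also specific products, with no demand of their own. The capacities are
$$c_0=\lfloor(\tfrac34+\epsilon)T\rfloor,\qquad c_1=c_3=\lfloor\tfrac58T\rfloor,\qquad c_2=c_4=\lfloor(\tfrac38+\epsilon)T\rfloor.$$

**Theorem 3** *For every sufficiently small fixed $\epsilon>0$, this network has $\Delta(c,T)=\Theta(\sqrt T)$.*

*Proof.* Consider flights 1 and 2 with $u=(1,1)$, ignoring flight 0. The single flight and the itinerary have base fares $1$ and $2$.

Offering only the single flight gives rates $(2/3,0)$. Offering only the itinerary gives $(0,1/2)$, and offering both gives $(1/2,1/4)$. The base revenue rates are $2/3$, $1$ and $1$. So $P^*$ is the segment joining the last two rate vectors, and $\mathcal L$ is spanned by $\xi=(-2,1)$.

We have $A\xi=e_2-e_1$, so (T1) and (T2) hold with $A^+=e_1$ and $A^-=e_2$. Also $\nu=-2+4>0$. Take $\lambda^0=(1/4,3/8)$ and let $j_0$ be the itinerary. Problem II is then exactly the network above, and Corollary 1 applies. ∎

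## 5 Conclusion and extensions

With time-independent rates, a firm that operates parallel flights can tell every buyer her flight at booking. Its total loss stays bounded as the horizon grows, whatever the choice model. On a network the same promise can cost order $\sqrt T$, because an assignment also limits which offer sets the firm can use later.

Time-independent rates are necessary for Theorem 1. Take two flights with $2T$ seats each and unit fares. Let only the flexible product be requested on $[0,T]$, at rate two. Let only the two specific products be requested on $[T,2T]$, independently and at rate one each.

* A firm that waits and accepts all feasible requests leaves $(1+o(1))\sqrt{4T/2\pi}$ seats empty on average.
* For a firm that assigns at booking, convexity shows that it cannot beat an even split of all flexible requests. It leaves at least $(1+o(1))\sqrt{6T/2\pi}$ seats empty.

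Thus the pooling benefit described in [4] can be of order $\sqrt T$ on parallel flights when flexible customers book first. Theorem 1 shows that it is bounded when the rates do not change over time.

Several questions remain. The constant in Theorem 1 involves LP condition numbers, and we do not know how it grows with the number of flights for standard choice models. Our lower bounds use an undiscounted flexible product with a small demand rate, and we have not optimized their constants. Finally, Theorem 2 assumes that each resource is sold on its own, and we do not classify the networks where this fails.
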